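# Steady States of Stable Particle Systems on Sparse Random Graphs of Large Degree: Interchange of Limits and Refined Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state particles with pairwise interactions on a random graph whose degree $d$ stays fixed as the number $N$ of particles grows. We assume that one state can be reached from all others by unilateral transitions. We also assume that the system starts in a closed subset of the basin of a linearly stable equilibrium of the graphon mean field equation. The dynamics need not be reversible or monotone, and rates may vanish.

For large enough $d$, we prove that the limits $N\to\infty$ and $t\to\infty$ commute on random regular graphs, and on sparse graphon samples in which the vertices of degree above $2d$ are disconnected. This holds up to times exponential in $N$, and in stationarity if the equilibrium is a global attractor. On these graphs, and on unmodified samples such as Erdős–Rényi graphs, the long-run occupancy has an asymptotic expansion in $1/d$ to every order. On random regular graphs, for homogeneous rates and an equilibrium of full support, the pair approximation has error $O(d^{-2})$. The SIS epidemic attains this order.

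**Keywords:** graphon, sparse random graph, steady state, refined mean field approximation, pair approximation.

## 1. Introduction

A mean field approximation replaces a large stochastic system by a differential equation. In load balancing and epidemics, the quantity of interest is usually a long-run average, and it is read off from a stable equilibrium of that equation. When all particles interact with each other, this practice is well understood. The error is of order $1/N$, and correction terms can be computed (Gast and Van Houdt 2017, Gast et al. 2019).

Allmeier and Gast (2024) consider particles that interact along a graph $G^N$ close to a graphon $G$. They bound the bias on a finite time horizon by $O(1/N+\|G^N-G\|_{\rm op})$, and they point to bounded degrees as a case that their tools do not reach.

For bounded degrees, the correct limit on a finite horizon is a particle system on an infinite tree. This limit alone does not determine the steady state. In the long run the configuration depends on the whole graph, including its cycles, and the tree process may have many stationary laws. For general irreversible dynamics, we know of no result showing that the steady state converges as $N\to\infty$. Nor do we know of a steady-state error bound for the pair approximation, the usual substitute for mean field on such graphs. We obtain both when the degree is a large constant, under a stability hypothesis on the mean field equation.

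### 1.1 Contributions

We use the model of Allmeier and Gast with two further assumptions. One state is reachable from all others by unilateral transitions, and the system starts in a closed subset of the basin of a linearly stable equilibrium $z^*$.

1. **Relaxation (Theorem 1).** On graphs with bounded weighted degrees and small $\|G^N-G\|_{\rm op}$, population averages forget the initial configuration exponentially fast, up to an error that vanishes as $N\to\infty$. The distance to the graphon need not tend to zero.

2. **Interchange of limits (Theorem 2).** Fix a large $d$. On random regular graphs and on trimmed graphon samples, long-run local statistics converge to the large-time limit of the tree process.

3. **Refined approximations (Theorem 3).** On these graphs and on untrimmed samples, the long-run occupancy is
$$z^*+\frac{y_1}{d}+\dots+\frac{y_n}{d^n}+O(d^{-n-1})$$
for every $n$. The coefficients solve explicit linear equations.

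4. **Pair approximation (Corollary 4).** On random regular graphs, with homogeneous rates and $z^*>0$, the pair approximation has error $O(d^{-2})$. For the SIS epidemic with infection rate $\lambda>1$, the error is asymptotic to $1/(3\lambda^3d^2)$.

Here "long-run" refers to any times $t_N\to\infty$ with $t_N\le e^{cN}$. It includes the stationary regime when $z^*$ is a global attractor.

The difficulty is that a perturbation of one particle may spread to exponentially many others, so coupling gives no contraction. However, it spreads so thinly that its $\ell^2$ norm decays. This controls the second derivatives of the semigroup, and hence the fluctuations of its first derivatives. The means of the first derivatives follow the linearized mean field equation, where stability provides the missing cancellation. To close these estimates without positive rates, we use a norm that allows forced changes of state at a geometric cost.

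### 1.2 Organization

Section 2 defines the particle system and Section 3 the graphs. Section 4 states the results, and Section 5 applies them to load balancing and epidemics. The proofs are in Section 6, with three auxiliary lemmas in the appendix.

### 1.3 Related Work

**Refined mean field approximations.** Ying (2026a,b) obtains steady-state bounds and corrections for heterogeneous particles that interact through a population average. On symmetric graphs, Keliger and Ráth (2024) prove a finite-horizon error of order $1/d$ for the $N$-intertwined approximation. Gleeson (2013) studies pair approximations for binary dynamics, and Gast (2015) observes their numerical accuracy for load balancing.

**Dynamics on sparse graphs.** Finite-horizon local limits are due to Lacker et al. (2023) and Ganguly and Ramanan (2022); see also Cocomello et al. (2025). The long-run results we know rely on weak interaction (Liggett 1985) or on special structure. Examples are the contact process (Lalley and Su 2017), gradient diffusions (Lacker and Zhang 2023), and Glauber dynamics (Göbel et al. 2026, Li and Sly 2026). The last two papers prove mixing in total variation for their reversible models, which we do not address.

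**Derivative estimates.** Our first-order bound is a form of the Dobrushin estimate (Liggett 1985, Chapter I). Dyer et al. (2009) use such estimates with matrix norms. The gap between $\ell^1$ growth and $\ell^2$ decay underlies weak survival on trees (Pemantle 1992). Controlling first derivatives by second ones is the idea of second-order Poincaré inequalities (Chatterjee 2009, Duerinckx 2021). Delarue and Tse (2021) use the linearized flow to get bounds uniform in time. Our inclusion–exclusion over edges is related to the correlation errors of Paul et al. (2019).

## 2. The Network Particle System

### 2.1 The Interaction Model

Particle $k\in[N]$ has a label $u_k=k/N$ and a state $x_k$ in a finite set $\mathcal S$. We identify states with unit row vectors.

For $u,v\in(0,1]$ and $\sigma\in\mathcal S$, let $R_u$ and $V^\sigma_{uv}$ be generator matrices on $\mathcal S$. The matrix $R_u$ contains the unilateral rates. The matrix $V^\sigma_{uv}$ contains the rates triggered by a neighbor with label $v$ and state $\sigma$. We abbreviate $V^\sigma_{u_ku_l}$ to $V^\sigma_{kl}$.

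Let $G^N$ be a nonnegative $N\times N$ matrix with zero diagonal, and put $W=G^N/N$. In configuration $x$, particle $k$ jumps according to
$$Q_k(x)=R_{u_k}+\sum_l W_{kl}V^{x_l}_{kl}.$$
We write $X(t)$ for this Markov chain and $P_t=e^{tL}$ for its semigroup. Unlike in Allmeier and Gast (2024), the entries of $G^N$ may exceed one.

### 2.2 The Drift

Let $\mathcal Z$ be the set of measurable maps from $(0,1]$ to probability vectors on $\mathcal S$. Configurations are viewed as step functions in $\mathcal Z$, and $G^N$ as a step kernel. For a graphon $G:(0,1]^2\to[0,1]$, define
$$(\mathcal Vy)_u=\int_0^1G_{uv}\sum_\sigma y_{v,\sigma}V^\sigma_{uv}\,dv,\qquad F(z)_u=z_u\bigl(R_u+(\mathcal Vz)_u\bigr).$$
The graphon mean field equation is $\dot z=F(z)$, and $\Phi_t$ denotes its flow on $\mathcal Z$. Let $R^N$ and $\mathcal V^N$ be the corresponding objects built from $G^N$ and the rates at the labels $u_k$. The drift of $X$ is then $x(R^N+\mathcal V^Nx)$.

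### 2.3 Notations

We write $\|\cdot\|$ for the $L^2(0,1]$ norm and $\|\cdot\|_{\rm op}$ for the associated operator norm. The usual norms on $\mathbb R^N$ are $|\cdot|_1$ and $|\cdot|_2$. We also use
$$|y|_*=\sup_{w\in[0,1]}\Bigl|\int_0^wy_u\,du\Bigr|.$$
This norm metrizes weak convergence on $\mathcal Z$ and makes $\mathcal Z$ compact. A function is *zero-sum* if its coordinates sum to zero at every label.

Let $x^{j\sigma}$ be $x$ with particle $j$ set to $\sigma$. For a function $h$ of the configuration, $\nabla_jh(x)$ is the column vector $(h(x^{j\sigma}))_\sigma$ modulo constants, and $|\nabla_jh|(x)$ is its oscillation. Thus $Lh=\sum_kx_kQ_k\nabla_kh$.

For $i\ne j$, let $\nabla_{ij}h(x)$ be the matrix with entries $h_{\sigma\omega}=h(x^{i\sigma,j\omega})$, and set
$$|\nabla_{ij}h|=\max|h_{\sigma\omega}-h_{\sigma'\omega}-h_{\sigma\omega'}+h_{\sigma'\omega'}|,\qquad |\nabla_{jj}h|=0.$$

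Constants $c,C>0$ may change from line to line. They do not depend on $N$, $d$ or $t$ unless this is indicated.

## 3. Sparse Graphs and Their Limits

### 3.1 Generation of a Sparse Graph

Let $d$ be an integer and $G$ a symmetric graphon. We take $W=A/d$, where $A$ is the adjacency matrix of one of three random graphs.

- **Regular:** a uniform $d$-regular graph, with $G\equiv1$.
- **Sampled:** each edge $kl$ is present independently with probability $dG_{u_ku_l}/N$. For $G\equiv1$ this is the Erdős–Rényi graph.
- **Trimmed:** the sampled graph, after deleting all edges that touch a vertex of degree above $2d$.

### 3.2 Distance to the Graphon

We use two published results.

For fixed $d\ge3$, with probability tending to one, all nontrivial eigenvalues of the regular graph have modulus at most $2\sqrt{d-1}+1$ (Friedman 2008).

For independent edges of probability at most $d/N$, the following holds with probability at least $1-1/N$. If the edges touching any set of at most $10N/d$ vertices are deleted, and the resulting matrix $A'$ has maximal degree $d'$, then $A'-\mathbb EA$ has spectral norm at most $C(\sqrt d+\sqrt{d'})$ (Le et al. 2017, Theorem 1.1).

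By the law of large numbers for the degrees and a Poisson tail bound, trimming deletes at most $Ce^{-cd}N$ edges with probability tending to one. So for large $d$, the regular and trimmed graphs satisfy, with probability tending to one,
$$\|G^N-G\|_{\rm op}\le Cd^{-1/2}.\tag{1}$$

### 3.3 Local Limits

The regular graph converges locally to the $d$-regular tree with independent uniform labels. The sampled graph converges to a branching tree whose root has a uniform label. In this tree, the children of a vertex with label $u$ form a Poisson process of intensity $d\,G_{uv}\,dv$ (van der Hofstad 2024). The trimmed graph converges to the trimmed tree.

A *local observable* $\varphi$ is a bounded, isomorphism-invariant function of a rooted ball of fixed radius, with its labels and states. We require it to be piecewise continuous in the labels. Let $f_\varphi(x)$ be its average over all $N$ roots.

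Let $z\in\mathcal Z$ be piecewise continuous, and give the particles independent initial states with laws $z_u$. On the regular and trimmed graphs, for each fixed $t$,
$$f_\varphi(X(t))\longrightarrow\mu^z_t(\varphi)\quad\text{in probability},\tag{2}$$
where $\mu_t^z$ is the law of the tree and its configuration at time $t$. This is the standard finite-horizon limit. It follows from local convergence and finite speed of propagation at bounded degree (Ganguly and Ramanan 2022).

## 4. Main Results

### 4.1 Assumptions

- **(A1)** The graphon and the rates are bounded and piecewise Lipschitz, for a finite partition of $(0,1]$ into intervals.
- **(A2)** There are a state $\sigma_0$ and a constant $\kappa>0$ with the following property. For every $u$, every state leads to $\sigma_0$ by unilateral transitions of rate at least $\kappa$.
- **(A3)** The point $z^*\in\mathcal Z$ satisfies $F(z^*)=0$. With $Q^*=R+\mathcal Vz^*$, the linearization $Ja=aQ^*+z^*\mathcal Va$ satisfies $\|e^{tJ}a\|\le Ce^{-ct}\|a\|$ for zero-sum $a$.

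Assumption (A2) covers service completions and recoveries, and it allows absorbing configurations. It implies that $X$ has a unique stationary law. It also implies that $z^*_u$ is the unique stationary law of $Q^*_u$, and is piecewise Lipschitz in $u$.

Let $\mathcal B=\{z\in\mathcal Z:|\Phi_tz-z^*|_*\to0\}$. **We fix a set $\mathcal K\subset\mathcal B$ that is closed for $|\cdot|_*$.** All constants may depend on the model and on $\mathcal K$. If $\mathcal B=\mathcal Z$, we take $\mathcal K=\mathcal Z$.

The model is *homogeneous* if $G\equiv1$ and the rates do not depend on labels. In that case the average of $z$ solves the classical mean field ODE, and deviations from the average decay by (A2). The same holds for the linearization. So (A3) and $\mathcal B$ are determined by that finite-dimensional ODE.

### 4.2 Relaxation of Population Averages

Call $f$ a *smooth average* if, for every $j$,
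$$N\sup_x|\nabla_jf|\le1\qquad\text{and}\qquad N\sum_i\sup_x|\nabla_{ij}f|\le1.$$

**Theorem 1 (Relaxation).** *Assume (A1)–(A3). There are $\varepsilon_0,c,C>0$ such that the following holds. Suppose that $W$ has row and column sums at most $2$ and that $\|G^N-G\|_{\rm op}\le\varepsilon_0$. Then, for all smooth averages $f$ and all configurations $x,x'\in\mathcal K$,*
$$|P_tf(x)-P_tf(x')|\le Ce^{-ct}+o(1).$$
*For fixed $t$, the term $o(1)$ tends to zero as $N\to\infty$, uniformly in $W$, $f$, $x$ and $x'$.*

The configurations may depend on the graph in any way. This is what allows us to restart the system at an arbitrarily late time.

### 4.3 Interchange of Limits

**Theorem 2.** *Assume (A1)–(A3). There are $d_0,c>0$ such that, for the regular or trimmed graph with fixed $d\ge d_0$, the tree process has a stationary law $\mu_\infty$ with the following properties. Let $\varphi$ be a local observable.*

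1. *For piecewise continuous $z\in\mathcal K$, we have $|\mu^z_t(\varphi)-\mu_\infty(\varphi)|\le C_{\varphi,d}\,e^{-ct}$.*
2. *Suppose that $X(0)\in\mathcal K$, $t_N\to\infty$ and $t_N\le e^{cN}$. Then $f_\varphi(X(t_N))\to\mu_\infty(\varphi)$ in probability.*
3. *If $\mathcal B=\mathcal Z$, no upper bound on $t_N$ is needed, and the convergence also holds under the stationary law of $X$.*

Let $z^{(d)}_u$ be the law of the root's state under $\mu_\infty$, given that its label is $u$. Theorem 2 implies that $|X(t_N)-z^{(d)}|_*\to0$ in probability.

### 4.4 Accuracy of the Approximations

We need notation for a signed measure $\nu$ on the states of several labeled particles.

- For a matrix-valued function $B$, the measure $\nu B_k$ is obtained by letting $B_{u_k}$ act on coordinate $k$.
- In $\nu\mathsf V_{kl}$, the matrix $V_{kl}^{\sigma}$ acts on coordinate $k$, where $\sigma$ is the value of coordinate $l$.
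- The operator $\mathrm{Tr}_l$ sums out coordinate $l$.

Put $\iota=1$ for the regular graph and $\iota=0$ otherwise.

**Theorem 3 (Expansion to all orders).** *Assume (A1)–(A3), and take any of the three random graphs. There are bounded functions $y_1,y_2,\dots$, independent of $d$, and constants $d_0,c>0$ such that, for every $n\ge0$ and $d\ge d_0$,*
$$\limsup_{N\to\infty}\ \mathbb E\,\Bigl|X(t_N)-z^*-\sum_{i=1}^n\frac{y_i}{d^i}\Bigr|_*\le\frac{C_n}{d^{n+1}}.$$
*Here $X(0)$ and $t_N$ are as in part 2 or part 3 of Theorem 2. The sampled and trimmed graphs have the same coefficients. On the sampled graph, moreover,*
$$\limsup_{N\to\infty}\mathbb E|X(t_N)-z^{(d)}|_*\le Ce^{-cd},$$
*where $z^{(d)}$ is the limit for the trimmed graph.*

*To compute $y_1$, let $\chi_{uv}$ be the solution of total mass zero of*
$$\chi_{uv}(Q^*_1+Q^*_2)+(z^*_u\otimes z^*_v)\bigl[\mathsf V_{12}+\mathsf V_{21}-\iota(\mathcal Vz^*)_1-\iota(\mathcal Vz^*)_2\bigr]=0.\tag{3}$$
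*Then $y_1$ is the zero-sum solution of*
$$(Jy_1)_u+\int_0^1G_{uv}\,\mathrm{Tr}_2(\chi_{uv}\mathsf V_{12})\,dv=0.\tag{4}$$

The higher coefficients are obtained by matching powers of $1/d$ in the stationary form of equation (18) below.

Now consider a homogeneous model on the regular graph. The pair approximation treats the neighbors of a vertex as independent given its state. It looks for a symmetric law $\pi$ on $\mathcal S^2$, with marginal $p$, such that
$$\pi\Bigl[R_1+R_2+\tfrac1d(\mathsf V_{12}+\mathsf V_{21})+\bigl(1-\tfrac1d\bigr)(\hat V_1+\hat V_2)\Bigr]=0,\tag{5}$$
where $\hat V(\sigma,\sigma')=\sum_\omega\frac{\pi(\sigma,\omega)}{p(\sigma)}V^\omega(\sigma,\sigma')$.

**Corollary 4 (Pair approximation).** *Assume (A1)–(A3) for a homogeneous model on the regular graph, and suppose that all entries of $z^*$ are positive. For large $d$, equation (5) has exactly one solution in a fixed neighborhood of $z^*\otimes z^*$. Its marginal satisfies $|p-z^{(d)}|\le Cd^{-2}$.*

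## 5. Examples

### 5.1 Load Balancing

Jobs arrive at each server of a regular graph at rate $\lambda>0$. Each job joins the shorter of two queues, that of this server and that of a random neighbor, with ties broken at random. Service has rate one, and buffers have size $K$. Service completions give (A2). Note that the arrival rate to a queue vanishes when it is longer than all neighboring queues.

The mean field equation for the fraction $q_i$ of queues of length at least $i$ is
$$\dot q_i=\lambda(q_{i-1}^2-q_i^2)-(q_i-q_{i+1}),\qquad q_0=1,\quad q_{K+1}=0.$$
The difference of two solutions solves the forward equation of a killed birth–death chain on $\{1,\dots,K\}$. This chain has bounded rates, moves down at rate one, and is killed on leaving the set. The linearization has the same form, so both decay exponentially.

Hence (A3) holds with $\mathcal B=\mathcal Z$. The equilibrium has positive entries by the balance equations. For large $d$, the stationary queue length distribution therefore converges as $N\to\infty$, and the pair approximation gives its limit to within $O(d^{-2})$.

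### 5.2 Epidemics

**SIRS.** Infection passes along each edge at rate $\lambda/d$. Recovery has rate one, and immunity is lost at a positive rate. This process is neither monotone nor reversible, and it has an absorbing configuration. For $\lambda>1$, the endemic equilibrium is linearly stable and attracts every state with a positive infected fraction (Hethcote 1976). For any $\eta>0$, Theorems 2 and 3 thus apply with $\mathcal K=\{\text{infected fraction}\ge\eta\}$.

**SIS.** Without immunity, the healthy fraction at the mean field equilibrium is $1/\lambda$. Equations (3) and (4) give its first coefficient. It is $1/\lambda^2$ on the regular graph and $(\lambda-1)/\lambda^2$ on the Erdős–Rényi graph.

We compute the next term on the regular graph. Put $\delta=1/d$, and let $q(A)$ be the probability under $\mu_\infty$ that all vertices of $A$ are healthy. Define $s,r,\alpha,\beta$ by the following values of $q$:

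- $s$ for a vertex, and $sr$ for an edge;
- $sr^2(1+\alpha)$ for a path with two edges;
- $s^2(1+\beta)$ for the two ends of that path.

By Section 6.5, the large-time limits of the quantities $\nu^\tau$ in (17) are bounded in $d$. For trees with one and two edges, this gives $r-s=O(\delta)$ and $\alpha,\beta=O(\delta^2)$. For trees with three edges, it gives the effect of adding a new neighbor to $A$, up to $O(\delta^3)$. The value of $q$ is multiplied by $r$ for the pair of ends, by $r(1+\alpha)$ at an end of the path, and by $r(1+2\alpha)$ at its middle.

Stationarity reads
$$\sum_{k\in A}\bigl(q(A\setminus k)-q(A)\bigr)+\lambda\delta\sum_{k\in A,\ l\notin A,\ l\sim k}\bigl(q(A\cup l)-q(A)\bigr)=0.$$
For the vertex, the edge, the pair of ends and the path, it becomes
$$\begin{aligned}
\text{(a)}\quad&\tfrac1s-1+\lambda(r-1)=0,\\
\text{(b)}\quad&\tfrac1r-1+\lambda(1-\delta)\bigl(r(1+\alpha)-1\bigr)=0,\\
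\text{(c)}\quad&\tfrac{1-\beta}s-1+\lambda\delta\bigl(\tfrac{r^2}s-1\bigr)+\lambda(1-\delta)(r-1)=O(\delta^3),\\
\text{(d)}\quad&\tfrac{2(1-\alpha)}r+\tfrac{s(1+\beta-\alpha)}{r^2}-3+2\lambda(1-\delta)\bigl(r(1+\alpha)-1\bigr)\\
&\qquad+\lambda(1-2\delta)\bigl(r(1+2\alpha)-1\bigr)=O(\delta^3).
\end{aligned}$$
Let $a=r/s-1$. The combinations (b)−(a), (c)−(a) and (d)−4(b)+(a) give
$$a=\delta(1-1/\lambda)+O(\delta^2),\qquad\beta=\delta a/\lambda+O(\delta^3),\qquad3\alpha=\beta+a^2+O(\delta^3).$$
Hence $\alpha=\delta^2(1-1/\lambda)/3+O(\delta^3)$, and (b) yields $1/r=\lambda(1-\delta)-\delta^2/3+O(\delta^3)$.

The pair approximation consists of (a) and (b) with $\alpha=0$. Therefore
$$s=s_{\rm pair}+\frac1{3\lambda^3d^2}+O(d^{-3}),\qquad s_{\rm pair}=\Bigl(\lambda-\frac1{d-1}\Bigr)^{-1}.$$
The order in Corollary 4 is thus sharp.

## 6. Proofs

In Sections 6.1–6.3, $W$ is as in Theorem 1 and $\varepsilon=\|G^N-G\|_{\rm op}$. Terms $o(1)$ refer to $N\to\infty$ on a fixed time horizon. We write $U_\rho=\{z\in\mathcal Z:|z-z^*|_*\le\rho\}$.

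### 6.1 Bounds on the Derivatives of the Semigroup

Consider a time-dependent generator on $\mathcal S$ that is bounded by a fixed constant and whose rates are at least those of $R_u$. By (A2), the chain is at $\sigma_0$ after one time unit with probability bounded below, from any state. Its transition matrix $\Pi(s,r)$ therefore satisfies
$$\operatorname{osc}\bigl(\Pi(s,r)w\bigr)\le C_0e^{-\gamma(r-s)}\operatorname{osc}(w)\tag{6}$$
for some $C_0,\gamma>0$. By duality, it contracts zero-sum row vectors in $\ell^1$ by the same factor.

A family of seminorms $\|\cdot\|_s$ on functions of the configuration is *admissible* if $\|1\|_s=1$, if $|h|\le h'$ implies $\|h\|_s\le\|h'\|_s$, and if
$$\|P_{r-s}h\|_s\le\|h\|_r\quad(s\le r),\qquad\|x\mapsto h(x^{j\sigma})\|_s\le4\|h\|_s.$$
The supremum norm is admissible. We write $\|\nabla_jh\|_s$ for the seminorm of $|\nabla_jh|$, and likewise for $\nabla_{ij}$.

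**Lemma 5.** *Take an admissible family. Put $h_s=P_{t-s}h$, $g_j(s)=\|\nabla_jh_s\|_s$ and $M_{ij}(s)=\|\nabla_{ij}h_s\|_s$. Let $\Sigma_{ij}=W_{ij}g_i+W_{ji}g_j$. Then, entrywise,*
$$g(s)\le C_0e^{-\gamma(t-s)}e^{C_1(t-s)W^{\mathsf T}}g(t),\tag{7}$$
$$M(s)\le Ce^{-\gamma(t-s)}M(t)+C\int_s^te^{-\gamma(r-s)}\bigl(W^{\mathsf T}M+MW+\Sigma\bigr)(r)\,dr.\tag{8}$$

*Proof.* Evaluating $Lh$ at $x^{j\sigma}$ gives
$$\nabla_jLh=L\nabla_jh+Q_j\nabla_jh+E_jh,\tag{9}$$
where
$$(E_jh)(x)_\sigma=\sum_kW_{kj}\,x_k\bigl(V^\sigma_{kj}-V^{x_j}_{kj}\bigr)\nabla_kh(x^{j\sigma}).$$
Start $X$ at time $s$, and let $\Pi_j(s,r)$ be the transition matrix of the generators $Q_j(X(\cdot))$. By (9),
$$\Pi_j(s,r)\nabla_jh_r(X(r))+\int_s^r\Pi_j(s,r')E_jh_{r'}(X(r'))\,dr'$$
is a martingale. Since (6) holds pathwise,
$$|\nabla_jh_s|\le C_0e^{-\gamma(t-s)}P_{t-s}|\nabla_jh|+C_0\int_s^te^{-\gamma(r-s)}P_{r-s}|E_jh_r|\,dr.$$
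Admissibility gives $\|E_jh_r\|_r\le C(W^{\mathsf T}g(r))_j$. Taking seminorms and iterating proves (7).

For (8), put $x'=x^{i\sigma,j\omega}$. We have
$$\nabla_{ij}Lh=L\nabla_{ij}h+Q_i\nabla_{ij}h+(\nabla_{ij}h)Q_j^{\mathsf T}+E_{ij}h.$$
Because the rates are affine in the neighbors, the $(\sigma,\omega)$ entry of $E_{ij}h(x)$ is
$$W_{ij}\bigl[(V_{ij}^\omega-V_{ij}^{x_j})\nabla_ih(x^{j\omega})\bigr]_\sigma+\sum_{k\ne i,j}W_{ki}\,x_k(V_{ki}^\sigma-V_{ki}^{x_i})\nabla_kh(x'),$$
plus the same expression with $(i,\sigma)$ and $(j,\omega)$ exchanged.

In the $k$th summand only $\nabla_kh(x')$ depends on $\omega$. Its differences in $\omega$ are thus at most $CW_{ki}|\nabla_{kj}h|(x^{i\sigma})$. It follows that
$$\|E_{ij}h_r\|_r\le C(W^{\mathsf T}M+MW+\Sigma)_{ij}(r).$$
Now repeat the martingale argument with $\Pi_i\otimes\Pi_j$, applying (6) in each index. ∎

For $w\in\mathbb R^N$, splitting $G^N=(G^N-G)+G$ gives
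$$|W^{\mathsf T}w|_2\le\varepsilon|w|_2+N^{-1/2}|w|_1.\tag{10}$$
Also $|W^{\mathsf T}w|_1\le2|w|_1$.

Assume from now on that $C_1\varepsilon\le\gamma/2$, and put $[h]=\sum_j\sup|\nabla_jh|$. Expanding the exponential in (7) and using (10) gives
$$|g(s)|_2\le C_0e^{-\gamma(t-s)/2}|g(t)|_2+C_tN^{-1/2}[h].\tag{11}$$

### 6.2 Concentration under Interventions

Fix a product law $\xi_0$, and let $\xi_s=\xi_0P_s$. An *intervention* sets a given particle to a given state at a given time. Let $\mathcal P_n(s)$ be the set of laws at time $s$ of the process started from $\xi_0$ and subjected to $n$ successive interventions in $[0,s]$. For $q=1,2$, define
$$\|h\|_{q,s}=\Bigl(\sup_{n\ge0}\ \sup_{\xi\in\mathcal P_n(s)}4^{-n}\xi(|h|^q)\Bigr)^{1/q}.$$
Both families are admissible. The semigroup inequality follows from Jensen's inequality, and the last property follows by adding an intervention at time $s$.

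**Lemma 6.** *Let $\Delta^2=\sum_j\|\nabla_jh\|_{2,s}^2$. Then*
$$\|h-\xi_s(h)\|_{2,s}\le C\Delta+o(1),$$
*where $o(1)$ is uniform when $s$ and $[h]$ are bounded.*

*Proof.* Let $\tilde h=h-\xi_s(h)$. Use the Efron–Stein inequality for $\xi_0$ and the quadratic variation of the martingale $P_{s-r}h(X(r))$. This gives
$$\xi_s(\tilde h^2)\le\sum_j\xi_0\bigl(|\nabla_jP_sh|^2\bigr)+C\int_0^s\sum_j\xi_r\bigl(|\nabla_jP_{s-r}h|^2\bigr)\,dr.$$
By (11), the right side is at most $C\Delta^2+o(1)$.

Next, $|\nabla_j\tilde h^2|(x)\le2|\nabla_jh|(x)\max_\sigma|\tilde h(x^{j\sigma})|$. By the Cauchy–Schwarz inequality,
$$\|\nabla_j\tilde h^2\|_{1,s}\le C\|\nabla_jh\|_{2,s}\|\tilde h\|_{2,s}.$$
We also have $[\tilde h^2]\le2[h]^2$. So (11), for the family $\|\cdot\|_{1,r}$, gives
$$\sup_{r\le s}\max_j\|\nabla_jP_{s-r}\tilde h^2\|_{1,r}\le\Theta:=C\Delta\|\tilde h\|_{2,s}+o(1).$$

Take $\xi\in\mathcal P_n(s)$ and introduce its interventions one at a time, in chronological order. Suppose the $i$th acts on particle $j$ at time $r$. It changes the mean of $\tilde h^2$ by at most $\xi'(|\nabla_jP_{s-r}\tilde h^2|)$ for some $\xi'\in\mathcal P_{i-1}(r)$. This is at most $4^{i-1}\Theta$.

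Hence $4^{-n}\xi(\tilde h^2)\le\xi_s(\tilde h^2)+\Theta$. Taking the supremum,
$$\|\tilde h\|_{2,s}^2\le C\Delta^2+C\Delta\|\tilde h\|_{2,s}+o(1),$$
which proves the claim. ∎

### 6.3 Proof of Theorem 1

Choose $\rho$ so that Lemma 10 applies with radius $2\rho$, and take $\rho'$ from Lemma 9. Applying Lemma 9 again with radius $\rho'/2$, we see that a process started in $\mathcal K$ lies in $U_{\rho'/2}$ at a fixed time, with probability $1-o(1)$. Since $\operatorname{osc}f\le1$, it suffices to treat $x,x'\in U_{\rho'/2}$.

For $\theta\in[0,1]$, let $\xi_0$ be the product law with marginals $(1-\theta)x_k+\theta x'_k$. Hoeffding's inequality and a union bound give $\xi_0(U_{\rho'})=1-o(1)$. Let $p_k(s)$ be the law of particle $k$ under $\xi_s$. By Lemma 9, $p(s)\in U_{2\rho}$ for all $s\le t$ when $N$ is large.

Put $H_s=NP_{t-s}f$. Lemma 5 for the supremum norm, the bounds on the row and column sums of $W$, and Grönwall's inequality give
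$$\sup|\nabla_jH_s|\le Ce^{Ct},\qquad\sum_i\sup|\nabla_{ij}H_s|\le Ce^{Ct}.\tag{12}$$
These crude bounds serve only to control the terms $o(1)$.

Now define $g$ and $M$ from $H_s$ and the family $\|\cdot\|_{2,s}$. Set
$$\bar g_j(s)=\xi_s(\nabla_jH_s),\qquad b(s)^2=\frac1N\sum_j\operatorname{osc}(\bar g_j(s))^2,$$
$$m_j(s)^2=\sum_iM_{ij}(s)^2,\qquad m(s)^2=\frac1N\sum_jm_j(s)^2.$$
Since $f$ is a smooth average, $b(t)\le1$ and $m(t)\le1$.

**Step 1: fluctuations of the first derivatives.** Apply Lemma 6 to the differences of the coordinates of $\nabla_jH_s$. This gives
$$\|\nabla_jH_s-\bar g_j(s)\|_{2,s}\le Cm_j(s)+o(1).\tag{13}$$
In particular, $N^{-1/2}|g(s)|_2\le b(s)+Cm(s)+o(1)$.

**Step 2: the second derivatives.** Take the norm $(N^{-1}\sum_{ij}(\cdot)_{ij}^2)^{1/2}$ in (8). Apply (10) to the columns of $M$, whose $\ell^1$ norms are bounded by (12). Then $W^{\mathsf T}M$ and its transpose $MW$ have norm at most $\varepsilon m+o(1)$.

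By (10), each row of $W$ has Euclidean norm at most $\varepsilon+N^{-1/2}$. So $\Sigma$ has norm at most $C\varepsilon(b+m)+o(1)$, by Step 1. Therefore
$$m(s)\le Ce^{-\gamma(t-s)}+C\varepsilon\int_s^te^{-\gamma(r-s)}\bigl(b(r)+m(r)\bigr)\,dr+o(1).\tag{14}$$

**Step 3: the means of the first derivatives.** By (9),
$$-\frac{d}{ds}\bar g_j=\xi_s(Q_j\nabla_jH_s+E_jH_s).$$
On the right, replace $\nabla_jH_s(x)$ by $\bar g_j$, and $\nabla_kH_s(x^{j\sigma})$ by $\bar g_k$. By (13), the error $e_j$ has oscillation at most $Cm_j+C\sum_kW_{kj}m_k+o(1)$. Its normalized $\ell^2$ norm is thus at most $Cm+o(1)$.

After the replacement, the term containing $V_{kj}^{x_j}$ is constant in $\sigma$. So, modulo constants,
$$-\frac d{ds}\bar g_j=(R^N+\mathcal V^Np)_j\,\bar g_j+\Bigl(\sum_kW_{kj}\,p_kV^\sigma_{kj}\bar g_k\Bigr)_\sigma+e_j.$$
Apart from $e$, this is the adjoint of equation (20) in Lemma 10. For every zero-sum solution $a$ of (20),
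$$\frac d{ds}\sum_ja_j\bar g_j=-\sum_ja_je_j.$$
Lemma 10 then gives
$$b(s)\le Ce^{-c(t-s)}+C\int_s^te^{-c(r-s)}m(r)\,dr+o(1).\tag{15}$$

**Step 4: conclusion.** Let $c'=\min(c,\gamma)/2$. Let $\hat b$ and $\hat m$ be the suprema over $s\le t$ of $e^{c'(t-s)}b(s)$ and $e^{c'(t-s)}m(s)$. Inequalities (14) and (15) give
$$\hat m\le C+C\varepsilon(\hat b+\hat m)+o(1),\qquad\hat b\le C+C\hat m+o(1).$$
For small $\varepsilon_0$, it follows that $b(0)\le Ce^{-c't}+o(1)$, uniformly in $\theta$. Finally,
$$\frac d{d\theta}\,\xi_0(P_tf)=\frac1N\sum_j(x'_j-x_j)\,\bar g_j(0),$$
which has modulus at most $b(0)$. Integrate over $\theta$. ∎

### 6.4 Proof of Theorem 2

By Lemma 9, the basin is open. We may therefore enlarge $\mathcal K$ to a closed neighborhood in $\mathcal B$ of the original set and of $z^*$. The independent initial states in part 1, and those with law $z^*$, then lie in $\mathcal K$ with probability $1-o(1)$.

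For large $d$, Theorem 1 applies with probability tending to one, by (1). Degrees are at most $2d$, so $f_\varphi$ is a constant multiple of a smooth average. By (12) and the quadratic variation formula, $f_\varphi(X(t))$ has variance $O(1/N)$ for fixed $t$, uniformly in the initial configuration.

Compare any $x\in\mathcal K$ with independent initial states of law $z^*$, and use (2). For fixed $t$, we obtain
$$\sup_{x\in\mathcal K}\mathbb E_x\Bigl(|f_\varphi(X(t))-\mu_t^{z^*}(\varphi)|-C_{\varphi,d}e^{-ct}\Bigr)_+\longrightarrow0\tag{16}$$
in probability over the graph.

Start from independent states of law $z^*$. By Lemma 9, $X(s)\in\mathcal K$ with probability $1-o(1)$ for each fixed $s$. Applying (16) at $X(s)$ and using (2) gives
$$|\mu^{z^*}_{t+s}(\varphi)-\mu^{z^*}_t(\varphi)|\le C_{\varphi,d}e^{-ct}.$$
Thus $\mu^{z^*}_t$ converges to a law $\mu_\infty$. This law is stationary, because the tree semigroup maps local observables to uniform limits of local observables.

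Part 1 follows from (2) and (16). For part 2, Lemma 9 gives $X(t_N-t)\in\mathcal K$ with probability $1-o(1)$, if $c$ is small enough. Apply (16) at that time, let $N\to\infty$, and then let $t\to\infty$. If $\mathcal K=\mathcal Z$, this argument needs no confinement and works for every initial law. This proves part 3. ∎

### 6.5 Proof of Theorem 3

We first treat the regular and trimmed graphs.

**Planted forests.** Let $\tau$ be a finite forest with labeled vertices and $|\tau|$ edges. We complete it to a random forest.

- In the regular case, attach $d-\deg_\tau k$ independently labeled $(d-1)$-ary trees to each vertex $k$, each by a new edge.
- In the trimmed case, grow an independent Poisson tree from each vertex of $\tau$, and trim the result.

Run the dynamics from independent states of law $z^*$. Let $\mu^\tau(t)$ be the joint law of the states on $\tau$, averaged over the completion. It is a product over the components of $\tau$. For a single vertex with label $u$, we denote it by $p_u(t)$. Define
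$$\nu^\tau=d^{|\tau|}\sum_{\tau'\subset\tau}(-1)^{|\tau|-|\tau'|}\mu^{\tau'},\tag{17}$$
where $\tau'$ ranges over the spanning subforests. If $|\tau|\ge1$, then $\nu^\tau$ has total mass zero. All bounds below are uniform in the labels, and are for large $d$.

**Lemma 7.** *We have $\sup_t|\nu^\tau(t)|\le C_\tau(\log d)^{|\tau|}$.*

*Proof.* We build the completions of all the $\tau'$ together.

In the regular case, complete $\tau$ and give each of its edges $kl$ two substitute edges. These join $k$ and $l$ to two new $(d-1)$-ary trees. The completion of $\tau'$ uses $kl$ if $kl\in\tau'$, and its substitutes otherwise.

In the trimmed case, use the same Poisson trees for all $\tau'$. Except with probability $C_\tau e^{-cd}$, all vertices of $\tau$ have degree at most $2d$ in the completion of $\tau$. Trimming then deletes the same edges for every $\tau'$.

Call an edge *special* if it belongs to $\tau$ or is a substitute.

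A forest of maximal degree $2d$ has adjacency norm at most $2\sqrt{2d}$. So (7), for the supremum norm, gives
$$\sup|\nabla_kP_sh|\le C_\tau e^{-\gamma s/2}$$
for every function $h$ of the states on $\tau$ with $|h|\le1$. For infinite forests, apply (7) to finite truncations and pass to the limit. By Duhamel's formula, switching off the special edges before time $(t-T)_+$ changes each $\mu^{\tau'}(t)$ by at most $C_\tau e^{-\gamma T/2}$.

Drive all these modified processes by the same initial states and the same marked Poisson clocks. Each oriented edge has a clock of rate $C/d$. Suppose that, for some $e\in\tau$, no clock on $e$ or its substitutes rings during the last $T$ time units. Then the states on $\tau$ do not depend on whether $e\in\tau'$, and the alternating sum cancels pathwise.

The probability that no such $e$ exists is at most $(CT/d)^{|\tau|}$. Take $T=(2|\tau|/\gamma)\log d$. ∎

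**The hierarchy.** Let $\tau+k\circ$ be $\tau$ with a new leaf $\circ$, of label $v$, attached to $k$. Sums over $(k,l)$ run over both orientations of the edges of $\tau$. The forward equation gives
$$\begin{aligned}
\dot\mu^\tau={}&\sum_k\mu^\tau R_k+\frac1d\sum_{(k,l)}\mu^\tau\mathsf V_{kl}\\
&+\sum_k\Bigl(1-\iota\frac{\deg_\tau k}d\Bigr)\int_0^1G_{u_kv}\,\mathrm{Tr}_\circ\bigl(\mu^{\tau+k\circ}\mathsf V_{k\circ}\bigr)\,dv+O_\tau(e^{-cd}).
\end{aligned}$$
In the regular case, this uses exchangeability of the attached trees. In the trimmed case, it uses the Mecke formula for the Poisson process of children. The error term accounts for a planted edge being trimmed.

We now take alternating sums. For a function $Y^{\tau'}$, write $\tilde Y^\tau$ for its alternating sum over $\tau'\subset\tau$. The alternating sum of $\mathbf 1_{\{e\in\tau'\}}Y^{\tau'}$ is $\tilde Y^\tau+\tilde Y^{\tau-e}$. In particular, the alternating sum of $\mu^{\tau'+k\circ}$ is $\tilde\mu^{\tau+k\circ}+\tilde\mu^\tau\otimes p_v$. Put
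$$T_k^\tau=\nu^\tau(\mathcal Vp)_k+\frac1d\int_0^1G_{u_kv}\,\mathrm{Tr}_\circ\bigl(\nu^{\tau+k\circ}\mathsf V_{k\circ}\bigr)\,dv.$$
We obtain
$$\begin{aligned}
\dot\nu^\tau={}&\sum_k\bigl(\nu^\tau R_k+T^\tau_k\bigr)\\
&+\sum_{(k,l)}\Bigl[\bigl(\nu^{\tau-kl}+\tfrac1d\nu^\tau\bigr)\mathsf V_{kl}-\iota\bigl(T_k^{\tau-kl}+\tfrac1dT_k^\tau\bigr)\Bigr]+O_\tau(e^{-cd}).
\end{aligned}\tag{18}$$
For a single vertex, with $y=p-z^*$, this reads
$$\dot y_u=(Jy)_u+y_u(\mathcal Vy)_u+\frac1d\int_0^1G_{uv}\,\mathrm{Tr}_2\bigl(\nu^{\rm edge}_{uv}\mathsf V_{12}\bigr)\,dv+O(e^{-cd}).\tag{19}$$

The semigroup $e^{tJ}$ also decays exponentially in the supremum norm on zero-sum functions. This follows from Duhamel's formula around $Q^*$, using (6), (A3) and $\|\mathcal Va\|_\infty\le C\|a\|$. Since $y(0)=0$, Lemma 7 and a continuity argument in (19) give
$$\sup_t\|y(t)\|_\infty\le C\,\frac{\log d}{d}.$$

**The induction.** Say that a quantity $Y$ is *expanded to order $n$* if there are bounded functions $Y_i$ of the labels, independent of $d$, such that
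$$\limsup_{t\to\infty}\Bigl\|Y(t)-\sum_{i=0}^nY_id^{-i}\Bigr\|_\infty=O\bigl(d^{-n-1}(\log d)^a\bigr)$$
for some $a$. We use the following observation. Suppose that $\dot Y=\mathcal AY+B$, where $\mathcal A$ is exponentially stable and independent of $d$. If $B$ is expanded to order $n$, then so is $Y$, with $Y_i=-\mathcal A^{-1}B_i$.

Suppose that all $\nu^\tau$ are expanded to order $n-1$, and that $y$ is expanded to order $n$ with no constant term. We have just proved this for $n=0$. We show by induction on $|\tau|$ that every $\nu^\tau$ is expanded to order $n$.

If $|\tau|=0$, then $\nu^\tau$ is a product of copies of $p$, and the claim is clear. Otherwise, write (18) as
$$\dot\nu^\tau=\nu^\tau\sum_kQ_k^*+B.$$
By (6), the operator $\sum_kQ^*_k$ is exponentially stable on measures of mass zero. Apart from the exponentially small error, each term of $B$ has one of three forms:

- it involves only $p$ and a forest with fewer edges;
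- it carries an explicit factor $1/d$;
- it equals $\nu^\tau(\mathcal Vy)_k$.

Each of these is expanded to order $n$, and so $\nu^\tau$ is too. The terms of (19) other than $Jy$ are now expanded to order $n+1$, and hence so is $y$. This closes the induction. Each step involves finitely many forests.

Expanding one order further removes the logarithms. By Theorem 2, $p(t)$ converges weakly to $z^{(d)}$. Thus
$$\Bigl\|z^{(d)}-z^*-\sum_{i=1}^ny_id^{-i}\Bigr\|_\infty\le C_nd^{-n-1}.$$
The leading terms of (18) for one edge and of (19) are (3) and (4). Together with Theorem 2, this proves the result for the regular and trimmed graphs.

**The sampled graph.** Let $W,L,P_t$ refer to the sampled graph, and $W',L',P'_t$ to its trimmed version. With probability tending to one, $W'$ satisfies (1) and
$$\sum_{kl}(W_{kl}-W'_{kl})\le Ce^{-cd}N.$$
On this event, Lemma 8 shows that $W$ satisfies the hypotheses of Lemma 9 for large $d$.

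Let $f(x)=|x-z^{(d)}|_*$. Apply (16) and part 1 of Theorem 2 to the indicators that the root has label at most $w$ and state $\sigma$. For these observables the constants do not depend on $d$. Letting $w$ range over a fine grid gives
$$\sup_{x\in\mathcal K}P'_tf(x)\le Ce^{-ct}+o(1).$$

Since $|\nabla_kf|\le C/N$, the bound (7) gives $|\nabla_kP'_sf|\le Ce^{Cs}/N$. Therefore
$$\|P_tf-P'_tf\|_\infty\le\int_0^t\|(L-L')P'_sf\|_\infty\,ds\le Ce^{Ct-cd}.$$
Restart the sampled system at time $t_N-t$, as in Section 6.4. This gives
$$\limsup_{N\to\infty}\mathbb Ef(X(t_N))\le Ce^{-ct}+Ce^{Ct-cd}.$$
Taking $t$ to be a small multiple of $d$ proves the exponential bound, and with it the expansion. ∎

### 6.6 Proof of Corollary 4

Write $\pi=p\otimes p+\chi/d$, where $\chi$ is symmetric and has zero marginals. Put $\hat Q=R+\hat V$. Since $\mathrm{Tr}_2(\pi\mathsf V_{12})=p\hat V$, equation (5) is equivalent to
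$$p\hat Q=0,\qquad\chi(\hat Q_1+\hat Q_2)+\pi\bigl(\mathsf V_{12}+\mathsf V_{21}-\hat V_1-\hat V_2\bigr)=0.$$
The first left side equals $F(p)+d^{-1}\mathrm{Tr}_2(\chi\mathsf V_{12})$. The second is symmetric and has zero marginals. Both are analytic in $(p,\chi,1/d)$ for $p$ near $z^*$, because $z^*>0$.

At $1/d=0$, the system is solved by $z^*$ and the solution of (3). Its Jacobian there is block triangular, with the invertible diagonal blocks $J$ and $Q^*_1+Q^*_2$. The implicit function theorem gives a locally unique analytic solution. By (4), it satisfies $p=z^*+y_1/d+O(d^{-2})$, and Theorem 3 gives the error bound.

For any solution $\pi$ near $z^*\otimes z^*$, the second equation forces $\chi$ to be near the solution of (3). This proves the stated uniqueness. ∎

## 7. Conclusion

Under (A1) and (A2), a linearly stable mean field equilibrium determines an exact long-run limit on regular and trimmed random graphs of large fixed degree. The mean field approximation is the leading term of its expansion in $1/d$. In the setting of Corollary 4, the pair approximation also captures the next term, and in general no more.

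Three limitations remain. The threshold $d_0$ depends on the model and on $\mathcal K$, and we have not made it explicit. The expansion is asymptotic, and we do not claim that it converges. On untrimmed samples, we locate the long-run occupancy only to within $Ce^{-cd}$, and we do not prove that it has an exact limit. Vertices of very large degree destroy the $\ell^2$ bound on which our argument rests.

## References

Allmeier S, Gast N (2024) Accuracy of the graphon mean field approximation for interacting particle systems. arXiv:2405.08623.

Chatterjee S (2009) Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Cocomello J, Davydov M, Ramanan K (2025) Tractable description of hydrodynamic limits of a class of interacting jump processes on sparse graphs. arXiv:2502.05156.

Delarue F, Tse A (2021) Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.

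Duerinckx M (2021) On the size of chaos via Glauber calculus in the classical mean-field dynamics. *Comm. Math. Phys.* 382.

Dyer M, Goldberg LA, Jerrum M (2009) Matrix norms and rapid mixing for spin systems. *Ann. Appl. Probab.* 19.

Friedman J (2008) A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195(910).

Ganguly A, Ramanan K (2022) Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs. arXiv:2205.01587.

Gast N (2015) The power of two choices on graphs: the pair-approximation is accurate? *SIGMETRICS Perform. Eval. Rev.* 43(2).

Gast N, Bortolussi L, Tribastone M (2019) Size expansions of mean field approximation: transient and steady-state analysis. *Performance Evaluation* 129.

Gast N, Van Houdt B (2017) A refined mean field approximation. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2).

Gleeson JP (2013) Binary-state dynamics on complex networks: pair approximation and beyond. *Phys. Rev. X* 3.

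Göbel A, Jenssen M, Michelen M, Pappik M, Perkins W, Schiller L (2026) A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

Hethcote HW (1976) Qualitative analyses of communicable disease models. *Math. Biosci.* 28.

Keliger D, Ráth B (2024) Concentration and mean field approximation results for Markov processes on large networks. arXiv:2408.16908.

Lacker D, Ramanan K, Wu R (2023) Local weak convergence for sparse networks of interacting processes. *Ann. Appl. Probab.* 33.

Lacker D, Zhang J (2023) Stationary solutions and local equations for interacting diffusions on regular trees. *Electron. J. Probab.* 28.

Lalley S, Su W (2017) Contact processes on random regular graphs. *Ann. Appl. Probab.* 27.

Le CM, Levina E, Vershynin R (2017) Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

Li Z, Sly A (2026) Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2610.27673.

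Liggett TM (1985) *Interacting Particle Systems* (Springer).

Paul T, Pulvirenti M, Simonella S (2019) On the size of chaos in the mean field dynamics. *Arch. Ration. Mech. Anal.* 231.

Pemantle R (1992) The contact process on trees. *Ann. Probab.* 20.

van der Hofstad R (2024) *Random Graphs and Complex Networks*, Volume 2 (Cambridge University Press).

Ying L (2026a) Steady-state approximation error of heterogeneous mean-field models. arXiv:2606.09022.

Ying L (2026b) Second-order steady-state approximation of heterogeneous mean-field models. arXiv:2611.24123.

## Appendix A. Lemmas

### A.1 Comparison of the Drifts (Lemma 8)

**Lemma 8.** *(a) If a matrix-valued function $B$ has supremum norm and piecewise Lipschitz constant at most $1$, then $|yB|_*\le C|y|_*$. Moreover, $\|\mathcal Vy\|_\infty\le C|y|_*$, and $\mathcal Vy$ is piecewise Lipschitz with constant $C\|y\|$. In particular, $F$ is Lipschitz on $\mathcal Z$ for $|\cdot|_*$.*

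*(b) We have $\|R^N-R\|=o(1)$ and*
$$\|\mathcal V^Ny-\mathcal Vy\|\le\bigl(C\|G^N-G\|_{\rm op}+o(1)\bigr)\|y\|.$$

*Proof.* The first two bounds in (a) follow by integrating by parts on each interval of the partition. The third follows from (A1). For the last claim, write
$$F(z)-F(z')=(z-z')(R+\mathcal Vz)+z'\mathcal V(z-z').$$

For (b), let $\psi(u,v)$ be an entry of $V^\sigma_{uv}$, and let $\psi^N$ be its step version. By (A1), $R^N-R$ and $G(\psi^N-\psi)$ tend to zero in $L^2$. It remains to bound the operator with kernel $(G^N-G)\psi^N$.

For $u$ in an interval $(a,b]$ of the partition,
$$\psi(u,v)=\psi(b,v)-\int_a^b\mathbf 1_{\{u\le w\}}\,\partial_1\psi(w,v)\,dw.$$
Thus $\psi^N$ is a mixture, of bounded total mass, of products $\alpha(u)\beta(v)$ with bounded factors. Multiplying a kernel by such a product increases its operator norm by at most the factor $\|\alpha\|_\infty\|\beta\|_\infty$. ∎

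### A.2 Confinement near the Equilibrium (Lemma 9)

**Lemma 9.** *The basin $\mathcal B$ is open. For every $\rho>0$ there are $\rho'\in(0,\rho)$ and $T_0,\varepsilon_1,c>0$ with the following property. Suppose that $N$ is large, that $\sum_{kl}W_{kl}\le3N$, and that $\|\mathcal V^Nx-\mathcal Vx\|_{L^1}\le\varepsilon_1$ for every configuration $x$. Then*
$$\mathbb P_x\bigl(X(t)\notin U_\rho\bigr)\le(1+t)e^{-cN}.$$
*This holds for $x\in U_{\rho'}$ and $t\ge0$, and for $x\in\mathcal K$ and $t\ge T_0$.*

*Proof.* The function $y(t)=\Phi_tz-z^*$ solves $\dot y=Jy+y\mathcal Vy$, and $\|y\mathcal Vy\|\le C|y|_*\|y\|$. As long as $|y|_*$ stays below a small constant, (A3) and Grönwall's inequality give $\|y(t)\|\le Ce^{-ct}$. With Lemma 8, during this time,
$$|y(t)|_*\le\min\bigl(e^{Ct}|y(0)|_*,\ Ce^{-ct}\bigr).$$
The supremum of the right side over $t$ tends to zero with $|y(0)|_*$. So for small $\rho'$, the flow keeps $U_{\rho'}$ inside $U_{\rho/2}$ and attracts it uniformly to $z^*$.

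By continuity of the flow, $\mathcal B$ is open. By compactness, there is $T_0\ge1$ such that $\Phi_{T_0}(\mathcal K\cup U_{\rho'})\subset U_{\rho'/2}$.

Let $\mathcal M(t)$ be the martingale part of $X(t)$. Lemma 8 and Grönwall's inequality give
$$\sup_{t\le T_0}|X(t)-\Phi_tx|_*\le C_{T_0}\Bigl(\varepsilon_1+o(1)+\sup_{t\le T_0}|\mathcal M(t)|_*\Bigr).$$
Here $|\mathcal M|_*=\max_n|N^{-1}\sum_{k\le n}\mathcal M_k|$. Each coordinate of these partial sums has jumps of size at most $1/N$, at total rate at most $CN$.

Take $\varepsilon_1$ small. By the exponential martingale inequality and a union bound, the right side is at most $\rho'/2$, except with probability $e^{-cN}$. Apply this on consecutive intervals of length $T_0$. ∎

### A.3 Stability of the Linearization on the Graph (Lemma 10)

**Lemma 10.** *There are $\rho,\varepsilon_2,c,C>0$ with the following property. Suppose that $N$ is large, that $W$ has row and column sums at most $2$, and that $\|G^N-G\|_{\rm op}\le\varepsilon_2$. Let $p(s)\in U_\rho$ be a continuous path of step functions. Then every zero-sum solution of*
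$$\dot a=a\,(R^N+\mathcal V^Np)+p\,\mathcal V^Na\tag{20}$$
*satisfies $\|a(r)\|\le Ce^{-c(r-s)}\|a(s)\|$ for $r\ge s$.*

*Proof.* The operator in (20) is bounded uniformly. It thus suffices to find a time $T$ over which the norm is halved.

Take $s=0$ and $\|a(0)\|=1$, and let $\bar a(r)=e^{rJ}a(0)$. Put $\bar Q=R^N+\mathcal V^Np$ and $\eta=\rho+\varepsilon_2+o(1)$. Lemma 8 gives $\|\bar Q-Q^*\|\le C\eta$. The derivative of $a-\bar a$ is
$$(a-\bar a)Q^*+p\,\mathcal V(a-\bar a)+a(\bar Q-Q^*)+p\,(\mathcal V^N-\mathcal V)a+(p-z^*)\mathcal V\bar a.$$

We bound these terms in $|\cdot|_*$ on $[0,T]$. By Lemma 8(a), the first two are at most $C|a-\bar a|_*$, and the last is at most $C_T\eta$. The third and fourth have $L^1$ norm at most $C_T\eta$. Hence $|a-\bar a|_*\le C_T\eta$ on $[0,T]$, and by (A3),
$$\|\mathcal V^Na(r)\|\le Ce^{-cr}+C_T\eta.$$

Now apply Duhamel's formula to (20), using (6) for the generators $\bar Q$. With $c\le\gamma$, this gives
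$$\|a(T)\|\le C(1+T)e^{-cT}+C_T\eta.$$
Choose $T$ large, and then $\rho$ and $\varepsilon_2$ small. The right side is then at most $1/2$ for large $N$. ∎
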